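\documentclass[twocolumn,aps,pra,longbibliography,showkeys]{revtex4-2}
\usepackage{amsmath, amsthm, amssymb, mathtools}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\theoremstyle{definition}
\newtheorem{remark}[lemma]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\CA}{\overline{C}_A}
\newcommand{\CB}{\overline{C}_B}

\begin{document}

\title{\Large Beam spreading can reverse the information-theoretic twin paradox}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Alice remains at rest while her twin Bob makes a round trip, and the two exchange
messages over Gaussian channels with the same average power, bandwidth, and noise level.
If every signal is collected in full, Alice achieves the higher rate, as Jarett and
Cover conjectured.
We determine how far this asymmetry extends when the twins use identical diverging
beams, so that the collected fraction of a signal obeys the inverse-square law beyond
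some range $\ell$.
If Bob's speed may vary, it extends exactly to the distance $\ell$: for every larger
distance, every power, and every aging factor $\gamma>1$, there is a trip to that distance
on which Bob has the higher rate.
If his speed is constant, it extends to the distance at which the signal-to-noise ratio
of a link at rest falls to an explicit threshold, which tends to $4$ at low speeds.
This distance is optimal whenever it lies in the inverse-square regime of both links.
Finally, if any fixed trip on which the twins meet only at nonzero relative speed is
enlarged without bound at fixed power, the ratio of Bob's rate to Alice's tends to
$\gamma^{2/3}$.
On all such long trips it is the traveler who spends less energy per bit.
\end{abstract}

\keywords{twin paradox, relativistic beaming, path loss, channel capacity, water-filling}

\maketitle

\section{Introduction}

The rate at which a signal can carry information through noise is limited by the power
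that arrives at the receiver \cite{shannon}.
Over a long distance this is a small part of the power that was sent, because every
beam diverges and every antenna is finite \cite{friis}.
Relative motion therefore acts on a link in two ways.
It changes the frequency and the power of the signal through the Doppler effect, and it
changes the width of the beam through aberration.
The second effect concentrates the radiation of an approaching source and dilutes that
of a receding one \cite{rybicki}.

Jarett and Cover \cite{jc} studied the first effect in the setting of the twin paradox.
They conjectured that, with equal resources, the twin who stays at home can send more
bits per second than the traveler.
Kova\v{c}evi\'c, Pinelis, and Kountouris \cite{kpk} proved this for every trajectory
of constant speed, assuming enough power for both twins to transmit without pause.
Li, Chen, Uysal, and Skoglund \cite[Lemma~3]{li} recently showed that the Doppler factors
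in the two directions are stochastically ordered, from which the inequality follows for
all speeds and powers.
These works, like the study of secrecy in \cite{garcia}, assume that the receiver
collects the whole signal, so that the second effect is absent.
Here we give the twins identical antennas of finite size and ask how far the traveler
can go before the inequality fails.

\textit{Results:}
We assume that a beam is collected in full up to a range $\ell$ and according to the
inverse-square law beyond it.
For variable speed, the largest distance within which the inequality always holds is
exactly $\ell$, whatever the power and the aging factor $\gamma$
(Theorem~\ref{thm:variable}).
For constant speed, it holds within an explicit distance $R_*$ proportional to the square
root of the power, and $R_*$ is optimal once the power exceeds an explicit level
(Theorem~\ref{thm:constant}).
With no limit on distance, the supremum of the traveler's advantage at constant speed
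$\beta c$ is the factor $(1+\beta)/(1-\beta)$ (Theorem~\ref{thm:ratio}).
Lastly, the reversal does not require a specially chosen trajectory.
On every trip whose meetings occur at nonzero speed, enlarged sufficiently at fixed power,
the traveler wins, by a factor that tends to $\gamma^{2/3}$ (Theorem~\ref{thm:long}).

\textit{Relevance and context:}
For $10$~m mirrors and a wavelength of $1~\mu$m, the range $\ell$ is about a quarter of a
light-second, so a relativistic traveler leaves it almost at once.
The propagation law we use is standard and appears in link budgets for interstellar
probes \cite{parkin}; the timing of two-way links with such spacecraft is analyzed in
\cite{messerschmitt}.
To our knowledge, its consequences for the Jarett--Cover inequality have not been worked out.
Our examples do not contradict the results above, which concern the case $\ell=\infty$.
They show that lossless reception is an essential hypothesis of those results.
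They also show that the constant-speed hypothesis of \cite{kpk}, which can be dropped when
$\ell=\infty$, matters as soon as $\ell$ is finite.

\section{Description of the model and statement of the problem}

We follow the model of \cite{jc,kpk}, to which we add only the loss caused by the
spreading of the beams.
We set $c=1$ and use natural logarithms.

\subsection{The twins and their Doppler factors}

Alice rests at the origin of an inertial frame in Minkowski space.
A \emph{trip} is a worldline of Bob that starts and ends at the origin without staying
there throughout, and consists of finitely many closed $C^1$ arcs on which the speed is
less than $1$.
It lasts $T_A$ on Alice's clock and $T_B$ on Bob's, and its aging factor is
$\gamma\coloneqq T_A/T_B>1$.

At Bob's time $\tau$, let $t$, $r$, $\beta$, and $\beta_r$ be his time coordinate,
distance, speed, and radial velocity in Alice's frame.
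The signal he receives at that moment left Alice at her time $t-r$, and the one he emits
reaches her at $t+r$.
With a dot for $d/d\tau$, put
\begin{subequations}
\label{eq:aw}
\begin{align}
 a&\coloneqq\dot t-\dot r=\frac{1-\beta_r}{\sqrt{1-\beta^2}},\\
 w&\coloneqq\dot t+\dot r=\frac{1+\beta_r}{\sqrt{1-\beta^2}}.
\end{align}
\end{subequations}
The Doppler factors of Alice's and Bob's signals are $\alpha_A=a$ and $\alpha_B=1/w$.

We regard functions of $\tau$ as random variables, with $\tau$ uniform on $[0,T_B]$.
An average over Bob's transmission time is then $\E[\,\cdot\,]$, and an average over
Alice's is $\E[(a/\gamma)\,\cdot\,]$.
We have
\begin{equation}
\label{eq:basic}
 aw\geqslant1,\qquad \E[a]=\gamma,\qquad \E[\dot r\mid r]=0 .
\end{equation}
The last identity holds because $r$ is Lipschitz and $r(0)=r(T_B)$, so that
$\int_0^{T_B}\varphi(r)\dot r\,d\tau=0$ for every bounded Borel function $\varphi$.

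\subsection{Communication model -- relativistic\\AWGN channel with beam spreading}

Each twin radiates uniformly into a narrow, perfectly aimed cone, whose solid angle
$\Omega$ is fixed in the sender's instantaneous rest frame.
Each receives with an aperture of area $S$ facing the incoming beam.
Let $d$ be the distance between the events of emission and reception, measured in the
rest frame of the sender at emission.
On arrival the beam has cross section $\Omega d^2$, and this area is the same for all
observers \cite{sachs}.
Accordingly, we take the collected fraction to be
\begin{equation}
\label{eq:kappa}
 \kappa(d)\coloneqq\min\{1,\ell^2/d^2\},\qquad \ell\coloneqq\sqrt{S/\Omega}.
\end{equation}
For Alice's signals $d=r$.
For Bob's, a Lorentz transformation gives $d=r(1+\beta_r)/\sqrt{1-\beta^2}=rw$.

A signal of power $P$ and bandwidth $W$ arrives with power $\alpha^2\kappa P$ and
bandwidth $\alpha W$.
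At large distances Alice thus receives the power $\alpha_B^4P\ell^2/r^2$, which is the
usual fourth-power beaming law \cite{rybicki,parkin}.
If the receiver adds white Gaussian noise of spectral density $\eta$, the signal-to-noise
ratio is $p/n$, where $p\coloneqq P/(\eta W)$ and the effective noise level
$n=1/(\alpha\kappa)$ equals
\begin{equation}
\label{eq:n}
 n_A=\frac{1}{a\,\kappa(r)},\qquad n_B=\frac{w}{\kappa(rw)}
\end{equation}
for the two senders.

The twins have the same $W$, $\eta$, and average power $\overline P$, and we write
$\sigma\coloneqq\overline P/(\eta W)>0$.
Both know the trip beforehand and choose $p\geqslant0$ as a function of time.
Their maximum rates, per unit bandwidth and per second of the sender's time, are
\begin{subequations}
\label{eq:C}
\begin{align}
 \CA&\coloneqq\max_{\E[ap/\gamma]=\sigma}
   \E\Big[\frac a\gamma\ln\Big(1+\frac{p}{n_A}\Big)\Big],\\
 \CB&\coloneqq\max_{\E[p]=\sigma}\E\Big[\ln\Big(1+\frac{p}{n_B}\Big)\Big].
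\end{align}
\end{subequations}
As in \cite{jc,kpk}, these are time averages of Shannon's formula and have its usual
asymptotic meaning.
For $\ell=\infty$ they are the rates considered there, up to a common constant factor.

Both maxima are found by water-filling \cite{shannon,goldsmith}, which we use in its dual form.
Define the nonincreasing $C^1$ function
\begin{equation}
 \psi(x)\coloneqq
 \begin{cases} x-1-\ln x,&0<x\leqslant1,\\ 0,&x\geqslant1.\end{cases}
\end{equation}
For every $\mu>0$ we have $\ln(1+p/n)\leqslant p/\mu+\psi(n/\mu)$, with equality at
$p=(\mu-n)_+$.
Hence, with $\langle\cdot\rangle$ denoting the sender's time average,
\begin{equation}
\label{eq:dual}
 \overline C=\min_{\mu>0}\Big\{\frac\sigma\mu+\big\langle\psi(n/\mu)\big\rangle\Big\}.
\end{equation}
The minimum is attained at the \emph{water level} $\mu$, for which
\begin{equation}
\label{eq:water}
 \big\langle(\mu-n)_+\big\rangle=\sigma,\qquad
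 \overline C=\big\langle(\ln(\mu/n))_+\big\rangle .
\end{equation}

The rate depends only on $\sigma$ and the distribution of $n$, and is unchanged if
$\sigma$ and $n$ are multiplied by the same constant.
It is also continuous under weak convergence of distributions supported on a fixed
half-line $[n_0,\infty)$, $n_0>0$.
Indeed, the water level lies between $\sigma$ and $2\sigma$ plus a median of $n$, and the
expression in braces in \eqref{eq:dual} converges uniformly on compact sets of $\mu$.

\subsection{The Jarett--Cover inequality}

The inequality in question is
\begin{equation}
\label{eq:JC}
 \CA>\CB .
\end{equation}
Since the average powers are equal, it says that Alice spends less energy per bit than Bob.
We call $\max_\tau r$ the \emph{reach} of a trip, and look for the largest $R$ such that
\eqref{eq:JC} holds for all trips of reach at most $R$.
From now on $0<\ell<\infty$.

\section{Range of the inequality: Variable-speed case}

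When Bob is free to change his speed, no amount of power extends \eqref{eq:JC} beyond the
lossless range.

\begin{theorem}
\label{thm:variable}
Let $\sigma>0$.

\textnormal{(a)} Every trip of reach at most $\ell$ satisfies $\CA>\CB$.

\textnormal{(b)} For every $R>\ell$ and $\gamma>1$ there is a straight out-and-back trip
with reach $R$ and aging factor $\gamma$ for which $\CA<\CB$.
\end{theorem}

Part (a) is essentially the Doppler ordering of \cite{li}.
We include its proof because the argument is needed again later.

\begin{proof}[Proof of Theorem \ref{thm:variable}]
(a) Here $n_A=1/a\leqslant w\leqslant n_B$.
Let $\lambda$ be Alice's water level.
Since $\psi(n_A/\lambda)$ is a nondecreasing function of $a$ and $\E[a]=\gamma$,
Chebyshev's association inequality and \eqref{eq:dual} give
\begin{align}
\label{eq:cheb}
 \CA&=\frac\sigma\lambda+\E\Big[\frac a\gamma\,\psi(n_A/\lambda)\Big]
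   \geqslant\frac\sigma\lambda+\E[\psi(n_A/\lambda)]\nonumber\\
   &\geqslant\frac\sigma\lambda+\E[\psi(n_B/\lambda)]\geqslant\CB .
\end{align}
The variable $a$ is not almost surely constant, because its limit at departure is at most
$1<\gamma$.
Also, $\psi(1/(a\lambda))$ is strictly increasing for $a>1/\lambda$, and this event has
positive probability because $\sigma>0$.
The first inequality is therefore strict.

(b) For $0<\varepsilon<1/\gamma$, let Bob fly out to the distance $R$ with
$a=1/w=\varepsilon$ and return with
\begin{equation}
 a=\frac1w=K\coloneqq\frac{\gamma-\varepsilon}{1-\varepsilon\gamma}>1 .
\end{equation}
On his clock the two legs last $2\varepsilon R/(1-\varepsilon^2)$ and $2KR/(K^2-1)$.
Alice's corresponding transmission times are $\varepsilon$ and $K$ times as long.
The aging factor is thus $(K+\varepsilon)/(1+\varepsilon K)=\gamma$.

As $\varepsilon\to0$, we have $K\to\gamma$, and the outward leg takes a vanishing fraction
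of the transmission time of either twin.
All noise levels are at least $1/K$.
By continuity, the rates converge to those for the noise levels
\begin{equation}
 n_A=\frac{1}{\gamma\,\kappa(r)},\qquad n_B=\frac{1}{\gamma\,\kappa(r/\gamma)},
\end{equation}
where $r$ is uniform on $[0,R]$ for both senders.
Now $n_B\leqslant n_A$, with strict inequality for $r>\ell$.
Alice's water level exceeds $1/\gamma$, so she uses positive power on some interval of
distances just above $\ell$.
By copying her allocation Bob obtains a strictly higher rate.
Hence $\CA<\CB$ for all small $\varepsilon$.
\end{proof}

\section{Range of the inequality: Constant-speed case}

Now let Bob's speed be a constant $\beta\in(0,1)$, and write
\begin{equation}
 k\coloneqq\sqrt{\frac{1+\beta}{1-\beta}},\qquad \theta\coloneqq\ln k,\qquad Y\coloneqq\beta_r .
\end{equation}
Then $\gamma=\cosh\theta$ and $1/\gamma=k(1-\beta)$.
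The quantities $a=\gamma(1-Y)$ and $w=\gamma(1+Y)$ lie in $[1/k,k]$, and by \eqref{eq:basic},
\begin{equation}
\label{eq:Y}
 |Y|\leqslant\beta,\qquad\E[Y\mid r]=0 .
\end{equation}

We first describe the trips that turn out to be extremal.
Fix $r_0\geqslant k\ell$, so that both links obey the inverse-square law at the distance $r_0$.
In a \emph{shuttle}, Bob flies radially to $r_0$, makes $N^2$ radial excursions to
$(1-1/N)r_0$ and back, and flies home.
Multiply the powers and noise levels by $\kappa(r_0)$.
The budget becomes $s\coloneqq\sigma\kappa(r_0)$, the signal-to-noise ratio of a link at
rest at that distance.

As $N\to\infty$, Alice's noise level takes the values $k^{\mp1}$ with weights
$(1\pm\beta)/2$, and Bob's takes the values $k^{\mp3}$ with equal weights.
Denote the limiting rates by $A(s)$ and $B(s)$.
From \eqref{eq:water},
\begin{subequations}
\label{eq:AB}
\begin{align}
 A(s)&=\beta\theta+\ln(s+1/\gamma)\qquad\text{for }s\geqslant k,\\
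 B(s)&=\begin{cases}\frac12\ln(1+2k^3s),&s\leqslant\sinh3\theta,\\
   \ln(s+\cosh3\theta),&s\geqslant\sinh3\theta,\end{cases}
\end{align}
\end{subequations}
and Bob's water level is
\begin{equation}
\label{eq:mu}
 \mu(s)=\min\{2s+k^{-3},\ s+\cosh3\theta\}.
\end{equation}
Let $s_*=s_*(\beta)$ be the solution of $A(s)=B(s)$ in $(k,\infty)$.
It exists and is unique by Lemma~\ref{lem:threshold} below.

\begin{theorem}
\label{thm:constant}
Let $\beta\in(0,1)$, $\sigma>0$, and
\begin{equation}
 R_*\coloneqq\ell\sqrt{\sigma/s_*(\beta)} .
\end{equation}

\textnormal{(a)} Every trip of constant speed $\beta$ and reach at most $R_*$ satisfies
$\CA>\CB$.

\textnormal{(b)} Suppose that $\sigma\geqslant k^2s_*$, that is, $R_*\geqslant k\ell$.
Then for every $R>R_*$ there is a trip of constant speed $\beta$ and reach at most $R$
for which $\CA<\CB$.
\end{theorem}

We begin by locating the threshold.

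\begin{lemma}
\label{lem:threshold}
The function $A-B$ is strictly increasing on $[k,\infty)$, is negative at $k$, and tends
to $\beta\theta>0$ at infinity.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:threshold}]
The limit is clear from \eqref{eq:AB}.
The derivative is $1/(s+1/\gamma)-1/\mu(s)$, which is positive for $s\geqslant k$ by
\eqref{eq:mu}.
It remains to compare $B(k)$ with
\begin{equation}
 A(k)=(1+\beta)\theta+\ln(2-\beta).
\end{equation}
If $\beta\geqslant3/5$, let Bob transmit only while approaching.
This gives $B(k)\geqslant\frac12\ln(1+2k^4)>2\theta+\ln\sqrt2>A(k)$.

If $\beta\leqslant3/5$, let him use constant power.
This gives $2B(k)\geqslant\ln[(1+k^4)(1+k^{-2})]$, and so
\begin{multline}
 2A(k)-2B(k)\\
 \leqslant\big[(1+\beta)\ln(1+\beta)+(1-\beta)\ln(1-\beta)\big]\\
 +\ln\big(1-\tfrac34\beta^2+\tfrac14\beta^3\big)-\ln(1+\beta^2).
\end{multline}
The bracket equals $\sum_{i\geqslant1}\beta^{2i}/(i(2i-1))$, which is at most
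$(2\ln2)\beta^2<1.39\beta^2$.
The next term is at most $-0.6\beta^2$, and
$\ln(1+\beta^2)\geqslant\beta^2-\beta^4/2\geqslant0.82\beta^2$.
The total is negative.
\end{proof}

\begin{remark}
The number $s_*$ is the root of a linear or a quadratic equation, according to the branch
of $B$ on which it lies.
On the second branch, and in particular for small $\beta$,
\begin{equation}
 s_*=\frac{\cosh3\theta-k^\beta/\gamma}{k^\beta-1}.
\end{equation}
Thus $s_*\to4$ as $\beta\to0$.
Further values are $s_*(0.6)\approx5.53$ and $s_*(0.8)\approx8.09$.
As $\beta\to1$ we have $s_*\sim2k$, since $A(uk)-B(uk)\to\frac12\ln(u/2)$ for fixed
$u\geqslant1$.

The reversal can occur while both twins transmit without pause, as is assumed in \cite{kpk}.
For $\beta=0.6$ and $s=4$, both water levels exceed the respective noise levels, and
$A\approx1.98$ while $B\approx2.09$.
\end{remark}

As in \cite{kpk}, the proof of the theorem rests on an extremal problem for bounded
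random variables of mean zero.
Here we solve it separately at each distance.
The function $g$ below is the one studied in \cite{kpk}.

\begin{lemma}
\label{lem:extremal}
Let $Y$ be a random variable with $|Y|\leqslant\beta$ and $\E[Y]=0$.

\textnormal{(i)} If $M\geqslant k$ and
\begin{equation}
 F(y)\coloneqq(1-y)\ln(1-y)-\psi\big(\gamma^3(1+y)^3/M\big),
\end{equation}
then $\E[F(Y)]\geqslant\frac12\big(F(-\beta)+F(\beta)\big)$.

\textnormal{(ii)} If $g(y)\coloneqq(1-y)\ln(1-y)+\ln(1+y)$, then
$\E[g(Y)]\geqslant\beta^2/4-\ln\gamma$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:extremal}]
We use the following criterion.
Suppose that $H$ is $C^1$ and piecewise $C^2$, concave on $[-\beta,y_0]$ and convex on
$[y_0,\beta]$ for some $y_0\in[-\beta,\beta]$, and that
\begin{equation}
 J[H]\coloneqq\int_{-\beta}^{\beta}(y+\beta)H''(y)\,dy\leqslant0 .
\end{equation}
Then $H$ lies above its chord, so $\E[H(Y)]\geqslant\frac12(H(-\beta)+H(\beta))$.
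To see this, subtract the chord, so that $H(\pm\beta)=0$.
Integration by parts gives $2\beta H'(\beta)=J[H]\leqslant0$.
Hence $H\geqslant0$ on $[y_0,\beta]$ by convexity, and then on $[-\beta,y_0]$ by concavity.

We also need the integral
\begin{equation}
 I\coloneqq\int_{-\beta}^{\beta}\frac{y+\beta}{(1+y)^2}\,dy
   =2\theta-\frac{2\beta}{1+\beta}=\psi(k^{-2}).
\end{equation}
Since $\theta\geqslant\beta$, we have $I\geqslant2\beta^2/(1+\beta)\geqslant\beta^2$.

(i) Put $\Psi(y)\coloneqq\psi(\gamma^3(1+y)^3/M)$.
On the initial interval where $\Psi>0$,
\begin{equation}
 (1-y)F''(y)=1-\frac{3(1-y)}{(1+y)^2}-\frac{6\gamma^3(1-y^2)}{M}.
\end{equation}
This is negative for $y\leqslant0$ and increasing for $y\geqslant0$.
Beyond that interval $F''>0$.
So $F$ is first concave and then convex, and
\begin{equation}
 J[F]=(1+\beta)I-J[\Psi].
\end{equation}
If $M\geqslant k^3$, then $\Psi''\geqslant3/(1+y)^2$ on $(-\beta,\beta)$, and
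$J[\Psi]\geqslant3I$.
If $k\leqslant M<k^3$, then $\Psi(\beta)=\Psi'(\beta)=0$, and
\begin{equation}
 J[\Psi]=\Psi(-\beta)\geqslant\psi(k^{-4})=2I+(1-k^{-2})^2 .
\end{equation}
In both cases $J[F]\leqslant0$.

(ii) The second derivative of $(1-y)\ln(1-y)$ is at least $1/2$ on $(-1,1)$.
Hence $g(y)\geqslant H(y)-y$, where $H(y)\coloneqq\ln(1+y)+y^2/4$.
Since $H''$ is increasing and $J[H]=\beta^2-I\leqslant0$, the criterion gives
$\E[g(Y)]\geqslant\frac12\ln(1-\beta^2)+\beta^2/4$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:constant}]
For (b), choose $r_0\in(R_*,R]$ so close to $R_*$ that $s=\sigma\kappa(r_0)\in(k,s_*)$.
Then $A(s)<B(s)$ by Lemma~\ref{lem:threshold}, so a shuttle with large $N$ has $\CA<\CB$.

We turn to (a).
By Theorem~\ref{thm:variable}(a) we may assume that $R_*>\ell$.
Define
\begin{equation}
 \lambda_*\coloneqq s_*+\frac1\gamma,\quad
 \rho\coloneqq\frac{\mu(s_*)}{\lambda_*},\quad
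 \delta\coloneqq1-\frac1\rho .
\end{equation}
Thus $\rho$ is the ratio of the two water levels for the critical shuttle, and
\eqref{eq:mu} shows that $1<\rho<2$.
We shall use this same ratio to bound Bob's rate on an arbitrary trip.

Multiply the powers and noise levels by $\kappa(R_*)$, and put
$z\coloneqq\max\{r,\ell\}^2/R_*^2\in(0,1]$.
The budget becomes $s_*$, and \eqref{eq:n} gives
\begin{equation}
 n_A=\frac za,\qquad n_B\geqslant zw^j,\qquad
 j\coloneqq\begin{cases}3,&r\geqslant\ell,\\1,&r<\ell.\end{cases}
\end{equation}
Since $n_A\leqslant k<s_*$, Alice transmits at all times, and her water level is
$\lambda=s_*+\E[z]/\gamma>k$.
With $x\coloneqq z/\lambda$, equations \eqref{eq:water} and \eqref{eq:Y} give
\begin{equation}
 \CA=\E\big[(1-Y)\ln(\gamma(1-Y))-\ln x\big].
\end{equation}
For Bob we take $\mu=\rho\lambda$ in \eqref{eq:dual} and note that
$s_*/\lambda=1-\E[x]/\gamma$.
Subtracting, we obtain
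\begin{equation}
\label{eq:gap}
 \CA-\CB\geqslant\E[G],
\end{equation}
where
\begin{multline}
 G\coloneqq(1-Y)\ln(\gamma(1-Y))-\ln x\\
 -\frac{1-x/\gamma}{\rho}-\psi\Big(\frac{xw^j}{\rho}\Big).
\end{multline}
We estimate $\E[G\mid r]$ in the two zones, keeping in mind that $x$ is a function of $r$.

\emph{The zone $r\geqslant\ell$.}
Apply Lemma~\ref{lem:extremal}(i), with $M=\rho/x>k$, to the conditional distribution of $Y$.
It gives $\E[G\mid r]\geqslant\Phi(x)$, where
\begin{multline}
 \Phi(x)\coloneqq\beta\theta-\ln x-\frac{1-x/\gamma}{\rho}\\
 -\frac12\psi\Big(\frac{k^3x}{\rho}\Big)-\frac12\psi\Big(\frac{k^{-3}x}{\rho}\Big).
\end{multline}
For $b>0$ the function $\ln x+\psi(bx)$ has the nonincreasing derivative $\min\{b,1/x\}$.
Therefore $\Phi$ is convex on $(0,\infty)$.
By \eqref{eq:dual} and \eqref{eq:AB},
\begin{equation}
 \Phi(1/\lambda_*)=A(s_*)-B(s_*)=0 .
\end{equation}
Writing $\mu_*\coloneqq\mu(s_*)$, we have
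$\frac12\sum_\pm\min\{k^{\pm3},\mu_*\}=\mu_*-s_*$ by \eqref{eq:water}.
Hence
\begin{equation}
 \frac{\Phi'(1/\lambda_*)}{\lambda_*}
 =\frac{1}{\gamma\mu_*}-\frac{\mu_*-s_*}{\mu_*}=-\delta .
\end{equation}
The tangent at $1/\lambda_*$ now yields
\begin{equation}
\label{eq:far}
 \Phi(x)\geqslant\delta(1-\lambda_*x)\qquad\text{for all }x>0 .
\end{equation}
Since $\Phi(0+)=\beta\theta+\delta-\ln\rho$, this also shows that
\begin{equation}
\label{eq:rho}
 \ln\rho\leqslant\beta\theta .
\end{equation}

\emph{The zone $r<\ell$.}
Here $xw/\rho\leqslant k/(\rho\lambda)<1$, so the first branch of $\psi$ applies, and
\begin{multline}
\label{eq:near0}
 \E[G\mid r]=\E[g(Y)\mid r]+2\ln\gamma+\delta-\ln\rho\\
 -(\gamma-1/\gamma)\,x/\rho .
\end{multline}
Comparison of power series in $\beta$ shows that $\beta\theta\leqslant2\ln\gamma$, so
$\ln\rho\leqslant2\ln\gamma$ by \eqref{eq:rho}.
We also have $\ln\rho\leqslant\beta$.
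For $\beta\geqslant0.7$ this follows from $\rho<2$, and for $\beta<0.7$ from
\eqref{eq:rho} and $\theta<1$.
As $\delta\geqslant\ln\rho-\frac12\ln^2\rho$, we get
\begin{equation}
\label{eq:near1}
 \ln\rho-\frac\delta2\leqslant\frac{\ln\rho}{2}+\frac{\ln^2\rho}{4}
 \leqslant\ln\gamma+\frac{\beta^2}{4}.
\end{equation}
Next, by \eqref{eq:mu} and $s_*>k$, the difference $\mu_*-\lambda_*$ is at least the
smaller of
\begin{subequations}
\begin{align}
 k-1/\gamma&=(1+1/\beta)(\gamma-1/\gamma),\\
 \cosh3\theta-1/\gamma&=(4\gamma^2+1)(\gamma-1/\gamma).
\end{align}
\end{subequations}
Consequently,
\begin{equation}
\label{eq:near2}
 \frac{\gamma-1/\gamma}{\rho}\leqslant\frac{\mu_*-\lambda_*}{2\rho}=\frac{\delta\lambda_*}{2}.
\end{equation}
Substituting Lemma~\ref{lem:extremal}(ii), \eqref{eq:near1}, and \eqref{eq:near2} into
\eqref{eq:near0}, we find that
\begin{equation}
\label{eq:near}
 \E[G\mid r]\geqslant\frac\delta2\,(1-\lambda_*x).
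\end{equation}

It remains to average over $r$.
Let $\omega\coloneqq1$ for $r\geqslant\ell$ and $\omega\coloneqq1/2$ for $r<\ell$, and let
$\xi\coloneqq1-z\geqslant0$.
Since $\lambda=\lambda_*-\E[\xi]/\gamma$, we have
$1-\lambda_*x=(\lambda_*\xi-\E[\xi]/\gamma)/\lambda$.
Then \eqref{eq:gap}, \eqref{eq:far}, and \eqref{eq:near} give
\begin{align}
 \CA-\CB&\geqslant\frac\delta\lambda
   \Big(\lambda_*\E[\omega\xi]-\frac{\E[\omega]\,\E[\xi]}{\gamma}\Big)\nonumber\\
 &\geqslant\frac{\delta}{2\lambda}\Big(s_*-\frac1\gamma\Big)\E[\xi].
\end{align}
The trip starts at $r=0$ and $R_*>\ell$, so $\E[\xi]>0$.
Hence $\CA>\CB$.
\end{proof}

Distant shuttles also determine how large Bob's advantage can be.

\begin{theorem}
\label{thm:ratio}
Fix $\sigma>0$.
Every trip of constant speed $\beta$ satisfies
\begin{equation}
 \frac{\CB}{\CA}<\frac{1+\beta}{1-\beta},
\end{equation}
and the constant cannot be lowered.
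If the speed may vary, the ratio is unbounded among trips with any given aging factor
$\gamma>1$.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm:ratio}]
At constant speed, $\kappa(rw)\leqslant k^2\kappa(r)$ and $w\geqslant1/a$, so
$k^2n_B\geqslant n_A$.
Moreover, $\E[a\mid r]=\gamma$ by \eqref{eq:Y}.
We can therefore repeat \eqref{eq:cheb}, applying Chebyshev's inequality conditionally
on $r$, with the budget $k^2\sigma$ and with $k^2n_B$ in place of $n_B$.
Displaying the budget as an argument, we obtain
\begin{equation}
 \CB(\sigma)\leqslant\CA(k^2\sigma)<k^2\,\CA(\sigma),
\end{equation}
where the last step uses $\ln(1+k^2u)<k^2\ln(1+u)$ for $u>0$.

For sharpness, let $r_0\to\infty$ in the shuttle, so that $s\to0$.
Eventually each twin uses only the lowest noise level.
Hence $A(s)\sim ks$ and $B(s)\sim k^3s$, and the ratio tends to $k^2$.

Finally, given $\gamma>1$, take any shuttle speed with $\cosh\theta>\gamma$.
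Let Bob also rest at $r_0$ for so long that he is in motion for the fraction
$(\gamma-1)/(\cosh\theta-1)$ of his time.
The aging factor is then $\gamma$.
The lowest noise levels in the limit $N\to\infty$ are still $k^{-1}$ and $k^{-3}$, with
positive weights.
So the ratio again approaches $k^2$, and $k$ can be arbitrarily large.
\end{proof}

\section{Reversal of the inequality: Long trips}

We now allow the speed to vary again and fix the shape of the trip.
Its \emph{enlargement} by a factor $L$ is obtained by multiplying all times and distances
by $L$.
This preserves the speeds and the aging factor.

Suppose that $r$ vanishes at finitely many instants, and that on each side of each of
them, within $[0,T_B]$,
\begin{equation}
\label{eq:contact}
 r(\tau)\sim c_i|\tau-\tau_i|^{m_i},\qquad c_i>0,\quad m_i\geqslant1 .
\end{equation}
Here $i$ indexes the sides.
We call $m\coloneqq\max_i m_i$ the \emph{order of contact} of the trip.
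Any trip on which Bob leaves and reaches Alice only at nonzero speed has $m=1$.
A launch from rest or a landing at rest with constant nonzero acceleration has $m_i=2$.

\begin{theorem}
\label{thm:long}
Fix $\sigma>0$, $\ell$, and a trip with aging factor $\gamma$ and order of contact $m$.
The rates on its enlargement by $L$ satisfy
\begin{equation}
 \lim_{L\to\infty}\frac{\CB}{\CA}=\gamma^{2m/(2m+1)}\geqslant\gamma^{2/3}.
\end{equation}
In particular, $\CA<\CB$ for all sufficiently large $L$.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm:long}]
Let $r$, $T_A$, and $T_B$ refer to the original trip, and put
$h_A\coloneqq r^2/(\ell^2a)$ and $h_B\coloneqq r^2w^3/\ell^2$.
On the enlarged trip,
\begin{equation}
\label{eq:nL}
 n_A=\max\{1/a,L^2h_A\},\quad n_B=\max\{w,L^2h_B\}.
\end{equation}
For $X\in\{A,B\}$, let $V_X(y)$ be the amount of the sender's transmission time, on the
original trip, during which $h_X\leqslant y$.
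We first show that $V_A(y)\sim V_B(y)$ as $y\to0$.

For small $y$ only the neighborhoods of the meetings contribute.
On the side $i$, Bob's velocity has a limit.
If it is nonzero, then $m_i=1$ and the motion is asymptotically radial, so that
$a\to a_i$ and $w\to1/a_i$ for some $a_i>0$.
If it is zero, the same limits hold with $a_i=1$.
By \eqref{eq:contact}, the contributions of this side to $V_A$ and $V_B$ are asymptotic to
\begin{equation}
 a_i\Big(\frac{\ell^2a_iy}{c_i^2}\Big)^{1/(2m_i)}
 \quad\text{and}\quad
 \Big(\frac{\ell^2a_i^3y}{c_i^2}\Big)^{1/(2m_i)},
\end{equation}
respectively.
The leading factor $a_i$ converts Bob's time into Alice's transmission time.
The two expressions are equal, because either $m_i=1$ or $a_i=1$.
Summing over the sides, we get a constant $D>0$ such that
\begin{equation}
\label{eq:V}
 V_A(y)\sim V_B(y)\sim Dy^\nu,\qquad\nu\coloneqq\frac1{2m}.
\end{equation}

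By \eqref{eq:nL}, the fraction of the sender's time during which $n_X\leqslant u$ is at
most $V_X(u/L^2)/T_X$, with equality for $u\geqslant u_0\coloneqq\sup w$.
The two averages in \eqref{eq:water} are the integrals of this fraction over $0<u<\mu$
against $du$ and $du/u$.
Writing the water level as $L^2y_X$, we therefore have
\begin{subequations}
\begin{align}
\label{eq:energy}
 \sigma T_X&=L^2\int_0^{y_X}V_X(y)\,dy+O(L^{-2\nu}),\\
\label{eq:bits}
 \overline C_XT_X&=\int_0^{y_X}V_X(y)\,\frac{dy}{y}+O(L^{-2\nu}).
\end{align}
\end{subequations}
The error terms come from $u<u_0$ and are bounded by means of \eqref{eq:V}.

Equation \eqref{eq:energy} forces $y_X\to0$, and then
$Dy_X^{1+\nu}/(1+\nu)\sim\sigma T_X/L^2$.
The integral in \eqref{eq:bits} is asymptotic to $Dy_X^\nu/\nu$.
This has order $L^{-2\nu/(1+\nu)}$ and so dominates the error term.
Thus
\begin{equation}
\label{eq:law}
 \overline C_XT_X\sim\frac D\nu
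 \Big(\frac{(1+\nu)\,\sigma T_X}{DL^2}\Big)^{\nu/(1+\nu)} .
\end{equation}
Dividing the formula for Bob by the one for Alice gives
$\CB/\CA\to\gamma^{1/(1+\nu)}$, as claimed.
\end{proof}

\begin{remark}
For $m=1$, both twins spend their energy within a distance of order $L^{1/3}$ of each other.
This is far beyond $\ell$ but a small part of the trip, and the motion there is nearly uniform.
The two links are then equivalent by the principle of relativity, which is the content of
\eqref{eq:V}.
Alice has $\gamma$ times as much energy to spend, but by \eqref{eq:law} it buys her only
$\gamma^{1/3}$ times as many bits.
On the distant shuttles of Theorem~\ref{thm:ratio} the mechanism is different.
Bob gains there from beaming, and since $k^2>\gamma$ he can even send more bits in total.
\end{remark}

\section{Concluding remarks}

The reversals above depend on the freedom, implicit in \eqref{eq:C}, to vary the rate
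during the trip.
Suppose instead that both twins must sustain the same constant rate, and hence the same
signal-to-noise ratio, at every instant.
Their energies per bit are then proportional to
$\E[(a/\gamma)n_A]=\E[1/\kappa(r)]/\gamma$ and to $\E[n_B]$.
Without loss, Bob's cost is $\gamma^2$ times Alice's, as found in \cite{jc}.
With loss, and with $j\in\{1,3\}$ depending on $r$ as before, we have
\begin{equation}
 n_B\geqslant\frac{w^j}{\kappa(r)}\geqslant\frac{1+j(w-1)}{\kappa(r)}
 \geqslant\frac{1+j\dot r}{\kappa(r)} .
\end{equation}
The last inequality is strict whenever Bob moves, so \eqref{eq:basic} gives
$\E[n_B]>\E[1/\kappa(r)]$.
At constant rate, Bob therefore pays more than $\gamma$ times as much per bit as Alice on
every trip.
On the long trips of Theorem~\ref{thm:long}, which twin is more efficient thus depends on
whether the data can wait.

Two questions remain.
At constant speed and $\sigma<k^2s_*$, the inequality \eqref{eq:JC} holds up to the reach
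$\max\{\ell,R_*\}$, but we have not determined its exact range.
Also, \eqref{eq:kappa} idealizes the passage from full collection to the inverse-square
law and allows only one spatial mode.
It would be of interest to find the counterparts of Theorems \ref{thm:variable} and
\ref{thm:constant} in a full wave treatment of the near field.

\end{document}
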